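# DIVERGENCE AND A SHARP STEP SIZE CONDITION FOR THE ALTERNATING CQ ALGORITHM IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Moudafi's alternating CQ algorithm for the split equality problem when the residual $Ax-By$ lies in a smooth Banach space $E_3$ of dimension at least three and enters through the normalized duality mapping. Suppose that $E_3$ is 2-uniformly convex or has a $C^2$ norm. Then small constant steps give weak convergence on all consistent problems with unknowns in Hilbert spaces if and only if $E_3$ is a Hilbert space. Otherwise the iterates can tend to infinity, however small the step is. For a 2-uniformly smooth, non-Hilbert $E_3$ with a $C^2$ norm, we find the exact remedy: small steps $\Gamma(\|Ax_n-By_n\|)$, with $\Gamma$ positive and nondecreasing, give weak convergence on all such problems if and only if $\int_0^1\Gamma(\rho)^2\,d\rho/\rho<\infty$. Under this condition, a self-adaptive version needs no operator norms.

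**Keywords.** Alternating CQ algorithm; Bregman distance; Characterization of Hilbert spaces; Self-adaptive step size; Split equality problem.

## 1. Introduction

Let $E_1,E_2,E_3$ be real Banach spaces. Given nonempty closed convex sets $C\subseteq E_1$, $Q\subseteq E_2$ and bounded linear operators $A:E_1\to E_3$, $B:E_2\to E_3$, the split equality problem (SEP) asks for
$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By.$$
The case $B=I$ is the split feasibility problem, which goes back to Censor and Elfving [7] in 1994.

The SEP is due to Moudafi [10, 11], who solved it in Hilbert spaces by the alternating CQ algorithm
$$\begin{cases}x_{n+1}=P_C(x_n-\gamma A^*(Ax_n-By_n)),\\ y_{n+1}=P_Q(y_n+\gamma B^*(Ax_{n+1}-By_n)).\end{cases}\tag{1.1}$$
It converges weakly on consistent problems when $0<\gamma<\min\{\|A\|^{-2},\|B\|^{-2}\}$. The second variable responds to the newest value of the first, as in the alternating proximal method of Attouch et al. [1], which also relies on a quadratic coupling.

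In 2008, Schöpfer et al. [13] treated the split feasibility problem in Banach spaces by means of duality mappings and Bregman projections. In 2014, Shi et al. [14] obtained strong convergence for the SEP in Hilbert spaces by working with $G=[A,-B]$ and $S=C\times Q$. In 2022, Wang, Xu and Shi [15] carried this product space approach to uniformly smooth spaces that are uniformly convex of power type. For power type 2 their iteration reads
$$\begin{cases}w_n=J^{-1}(Jz_n-t_nG^*JGz_n),\\ z_{n+1}=J^{-1}\big[\alpha_nJu+(1-\alpha_n)(\beta_nJw_n+(1-\beta_n)J\Pi_Sw_n)\big].\end{cases}\tag{1.2}$$
Here $t_n$ is a self-adaptive step, and $u$ is a Halpern anchor with weights $\alpha_n\to0$, $\sum\alpha_n=\infty$.

In (1.2) both variables see the same residual, so the alternation of (1.1) is gone. For simultaneous updates the geometry of $E_3$ plays no role. Indeed, if $E_1,E_2$ are Hilbert spaces, $E_3$ is smooth and $Gw^*=0$, then
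$$\|w-\gamma G^*JGw-w^*\|^2\le\|w-w^*\|^2-\gamma(2-\gamma\|G\|^2)\|Gw\|^2.\tag{1.3}$$
One might expect the order of the updates to be irrelevant for small steps.

**Question 1.1.** *Does Moudafi's alternating algorithm still converge when $E_3$ is a Banach space? If not, which step sizes make it converge?*

We answer both parts for the normalized duality mapping and smooth spaces $E_3$ of dimension at least three, under the following assumptions.

- Let $E_3$ be 2-uniformly convex or have a $C^2$ norm. Unless it is a Hilbert space, arbitrarily small constant steps can send the iterates to infinity, although $E_1,E_2$ are Hilbert spaces (Theorem 3.3). This covers $L^p$ for $1<p<\infty$, $p\ne2$. The conditions $\alpha_n\to0$, $\sum\alpha_n=\infty$ do not even make the anchored iteration bounded.
- Let $E_3$ be 2-uniformly smooth and non-Hilbert, with a $C^2$ norm. Small steps $\Gamma(\|Ax_n-By_n\|)$, with $\Gamma$ positive and nondecreasing, give weak convergence on all consistent problems with Hilbert $E_1,E_2$ exactly when
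$$\int_0^1\Gamma(\rho)^2\,\frac{d\rho}{\rho}<\infty\tag{1.4}$$
(Theorem 3.4).

Several related failures are known. Hundal [8] showed that alternating projections in Hilbert space need not converge in norm; see [4] for recent examples. Those sequences still converge weakly. We borrow his idea of a cone generated by a curve of rapidly decreasing height. In normed spaces, alternating metric projections can miss the nearest common point [2], whereas all projections in our counterexamples are orthogonal. Finally, (1.1) is a cyclic block gradient method. For such methods Beck and Tetruashvili [5] proved rates for the objective values under bounded level sets, and Bolte and Pauwels [6] gave nonconvergent examples of exact block minimization. Corollary 3.6 gives unbounded iterates with arbitrarily small gradient steps.

Section 2 collects the tools, Section 3 contains the algorithm and the theorems, and Section 4 gives explicit examples.

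## 2. Preliminaries

Let $E$ be a smooth Banach space. Its normalized duality mapping $J$ is the gradient of $\frac12\|\cdot\|^2$. It is monotone and homogeneous, and $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$. The duality mapping of a subspace $F$ is $x\mapsto (Jx)|_F$, and we denote it by $J$ as well. The Bregman distance
$$\Delta(x,y)=\tfrac12\|x\|^2-\langle Jy,x\rangle+\tfrac12\|y\|^2$$
satisfies
$$\Delta(x,y)+\Delta(y,z)-\Delta(x,z)=\langle Jz-Jy,x-y\rangle.\tag{2.1}$$

We use the following standard facts [13, 16, 17].

(i) If $E$ is 2-uniformly convex, then $\Delta(x,y)\ge\frac\tau2\|x-y\|^2$ for some $\tau>0$, and $J$ is bijective and strongly monotone. The Bregman projection $\Pi_Cx=\arg\min_{w\in C}\Delta(w,x)$ satisfies
$$\langle Jx-J\Pi_Cx,\,w-\Pi_Cx\rangle\le0,\qquad w\in C.\tag{2.2}$$

(ii) If $E$ is 2-uniformly smooth, then $J$ is $L$-Lipschitz for some $L$, and $\Delta(x,y)\le\frac L2\|x-y\|^2$.

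(iii) If $\langle Jx-Jy,x-y\rangle\le L\|x-y\|^2$ for all $x,y$, then $J$ is Lipschitz.

In a Hilbert space, $J=I$, $\tau=L=1$ and $\Pi_C=P_C$. We say that $E$ has a *$C^2$ norm* if, on each finite-dimensional subspace, the norm is $C^2$ off the origin. The space $L^p$ is smooth and 2-uniformly convex for $1<p\le2$. It is 2-uniformly smooth with a $C^2$ norm for $2\le p<\infty$.

**Lemma 2.1.** [12] *Let $\Omega$ be a nonempty subset of a Hilbert space. If $\|w_n-w\|$ converges for each $w\in\Omega$, and all weak cluster points of $\{w_n\}$ lie in $\Omega$, then $\{w_n\}$ converges weakly to a point of $\Omega$.*

A *step rule* is a bounded nondecreasing function $\Gamma:(0,\infty)\to(0,\infty)$.

**Lemma 2.2.** *If a step rule $\Gamma$ violates (1.4), there is a smooth, positive, decreasing function $\eta\in L^2(0,\infty)$ with*
$$\int_1^\infty\eta(\sigma)\Gamma(e^{-\sigma})\,d\sigma=\infty,\qquad|\eta'|\le\frac{\eta}{\sigma},\qquad|\eta''|\le\frac{2\eta}{\sigma^2}.$$
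*In particular, $\sigma\eta(\sigma)$ is nondecreasing, so $e^{-\sigma}/\eta(\sigma)\to0$.*

*Proof.* Put $I(\sigma)=1+\int_0^\sigma\Gamma(e^{-a})^2da$, which tends to infinity, and $\zeta(\sigma)=\Gamma(e^{-\sigma})/I(\sigma)$. Then $\zeta$ is decreasing, $\int\zeta^2=\int I'/I^2=1$, and $\int\zeta(\sigma)\Gamma(e^{-\sigma})\,d\sigma=\int I'/I=\infty$. Let
$$\eta(\sigma)=\int_0^\infty\frac{\zeta(a)}{a+\sigma}\,da.$$
Hilbert's integral inequality gives $\eta\in L^2$, and $\eta(\sigma)\ge\zeta(\sigma)\log2$. Differentiation under the integral gives the two bounds. □

Let $F$ be a three-dimensional smooth normed space. We call a connected open cone $U\subseteq F\setminus\{0\}$ *non-Euclidean* if $J$ is locally Lipschitz and locally strongly monotone on $U$, but does not agree there with a linear map. Such a cone contains two nearby unit vectors at which the norm has different second derivatives in a common tangent direction.

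**Lemma 2.3.** *Let $U$ be a non-Euclidean cone and $\varepsilon>0$. There are unit vectors $v_0,v_1,z$ and numbers $\delta>0$, $L\ge1$, $m\in(0,L]$ such that $N=\{w\in F:\operatorname{dist}(w,[v_0,v_1])\le2\delta\}$ lies in $U$, and:*

(a) *$|\langle Jw,w'\rangle-1|\le\varepsilon$ for $w,w'\in N$;*

(b) *$J$ is $L$-Lipschitz and $m$-strongly monotone on the cone generated by $N$;*

(c) *$\pm\langle J(v\pm\delta z),z\rangle\ge m\delta/2$ for $v\in[v_0,v_1]$;*

(d) *for $k=0,1$, $\langle Jv_k,z\rangle=0$ and $J$ is differentiable at $v_k$, and the numbers $M_k=\langle J'(v_k)z,z\rangle$ satisfy $M_0<M_1$.*

*Proof.* Since $U$ is connected, it contains a unit vector $w_0$ in no neighbourhood of which $J$ is linear. Choose $\delta,m,L$ so that the open ball of radius $4\delta$ about $w_0$ lies in $U$ and the inequalities in (a) and (b) hold on it. By homogeneity, those in (b) hold locally, with the same constants, on the convex cone generated by the ball. Hence they hold on that whole cone.

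Let $V\ni w_0$ be an open convex cone whose unit vectors lie within $m\delta/(4L)$ of $w_0$. It suffices to obtain (d) with $v_0,v_1\in V$. Then (a) and (b) hold, and (c) follows from strong monotonicity and $|\langle Jv,z\rangle|\le L\|v-v_0\|\le m\delta/2$.

Let $D$ be the set of unit vectors in $V$ at which $J$ is differentiable. By Rademacher's theorem, the cone over $D$ has full measure in $V$. For $v\in D$, the map $J'(v)$ is symmetric and positive definite, and $J'(v)v=Jv$. Let $q_v$ be the quadratic form $\langle J'(v)w,w\rangle$ on the plane $T_v=\ker Jv$. Suppose that (d) cannot be achieved. Then $q_v=q_{v'}$ on $T_v\cap T_{v'}$ for all $v,v'\in D$.

First, all the $q_v$ are restrictions of one quadratic form $q$. Indeed, $J(V)$ is open by invariance of domain, so we can choose five of the planes $T_v$, no three of which share a line. Take three of them as coordinate planes. Their forms agree on the axes, and therefore come from a single form $q$ on $F$. A quadratic form on a plane is determined by its values on three distinct lines. Hence $q=q_v$ on the other two chosen planes. Every further $T_v$ meets the five planes in at least three distinct lines, so $q=q_v$ there too.

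It follows that, for almost all $v\in V$ and all $w\in F$,
$$\langle J'(v)w,w\rangle=q\Big(w-\frac{\langle Jv,w\rangle}{\langle Jv,v\rangle}v\Big)+\frac{\langle Jv,w\rangle^2}{\langle Jv,v\rangle}.$$
The right side is a smooth function of $(v,Jv)$. Thus the Lipschitz map $J$ is $C^1$ on $V$, and by induction it is $C^\infty$.

We finish as in the classical theorem on totally umbilic surfaces. Let $\hat q:F\to F^*$ be the symmetric operator of $q$. For a unit vector $v\in V$ and $w\in T_v$, the functionals $J'(v)w$ and $\hat qw$ agree on $T_v$, and the first vanishes at $v$. Hence
$$J'(v)w=\hat qw-\langle\hat qw,v\rangle Jv.$$
Parametrize the unit sphere locally by $v(a,b)$ and put $\varphi=e^{q(v)/2}$. Then
$$\partial_a(\varphi Jv)=\varphi\,\hat q\,\partial_av,\qquad\partial_b(\varphi Jv)=\varphi\,\hat q\,\partial_bv.$$
Equality of mixed derivatives gives $\hat q(\partial_b\varphi\,\partial_av-\partial_a\varphi\,\partial_bv)=0$. Since $q$ is positive definite on $T_v$, the function $\varphi$ is constant. So $q$ is a constant multiple of $\|\cdot\|^2$ on $V$, and the constant is nonzero because $q\ne0$. Hence $J$ is linear on $V$, a contradiction. □

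## 3. Main Results

Throughout, $E_1,E_2$ are smooth and 2-uniformly convex, $E_3$ is smooth, and the solution set
$$\Omega=\{(x,y)\in C\times Q:Ax=By\}$$
is nonempty.

**Algorithm 1**

*Step 1:* Choose a step rule $\Gamma$ and $(x_0,y_0)\in C\times Q$. Put $n=0$.

*Step 2:* Let $r_n=Ax_n-By_n$. If $r_n=0$, stop and keep the sequence constant. Otherwise put $\gamma_n=\Gamma(\|r_n\|)$.

*Step 3:* Compute $x_{n+1}=\Pi_CJ^{-1}(Jx_n-\gamma_nA^*Jr_n)$ and $\bar r_n=Ax_{n+1}-By_n$.

*Step 4:* Compute $y_{n+1}=\Pi_QJ^{-1}(Jy_n+\gamma_nB^*J\bar r_n)$. Increase $n$ by one and return to Step 2.

In Hilbert spaces, with constant $\Gamma$, this is (1.1). In the *self-adaptive form*, $\Gamma$ is replaced by $\Gamma/2$ after every iteration that violates one of the inequalities
$$\gamma_n\Delta(\bar r_n,r_n)\le\Delta(x_{n+1},x_n),\qquad\gamma_n\Delta(r_{n+1},\bar r_n)\le\Delta(y_{n+1},y_n).\tag{3.1}$$
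These are descent tests of the type introduced in [3], and they involve no operator norms.

We call $\Gamma$ *convergent for $E_3$* if there is $\varepsilon_0>0$ such that Algorithm 1 converges weakly to a solution, from every starting point, on every consistent problem with Hilbert spaces $E_1,E_2$ and $\|A\|,\|B\|\le\varepsilon_0$. For constant $\Gamma$, small operators and small steps amount to the same thing.

**Theorem 3.1.** *Let $E_3$ be 2-uniformly smooth and let $\Gamma$ satisfy (1.4). The self-adaptive form of Algorithm 1 halves $\Gamma$ only finitely often, and never if $\|A\|,\|B\|$ are small enough. Its iterates are bounded, their weak cluster points lie in $\Omega$, and either it stops or*
$$n\,\Gamma(\|r_n\|)\|r_n\|^2\to0.$$
*If $E_1,E_2$ are Hilbert spaces, the iterates converge weakly to a solution.*

*Proof.* Let $\tau$ serve for both $E_1$ and $E_2$, and let $L$ be the Lipschitz constant of $J$ on $E_3$. The tests (3.1) hold whenever $\gamma_nL\max\{\|A\|^2,\|B\|^2\}\le\tau$. This proves the first assertion. After discarding finitely many iterations, we may assume that (3.1) always holds. We may also assume that $\rho_n=\|r_n\|>0$ for all $n$. Put $\bar\rho_n=\|\bar r_n\|$.

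By (2.1) and (2.2), for $x\in C$ and $y\in Q$,
$$\begin{aligned}\Delta(x,x_{n+1})+\Delta(x_{n+1},x_n)-\Delta(x,x_n)&\le\gamma_n\langle Jr_n,A(x-x_{n+1})\rangle,\\ \Delta(y,y_{n+1})+\Delta(y_{n+1},y_n)-\Delta(y,y_n)&\le\gamma_n\langle J\bar r_n,B(y_{n+1}-y)\rangle.\end{aligned}\tag{3.2}$$

First, take $(x,y)=(x_n,y_n)$. Use (3.1) and the identity $\langle Ja,a-b\rangle=\Delta(b,a)+\frac12\|a\|^2-\frac12\|b\|^2$. This gives
$$\rho_{n+1}\le\bar\rho_n\le\rho_n,\qquad\tau\|x_{n+1}-x_n\|^2\le\gamma_n(\rho_n^2-\rho_{n+1}^2).\tag{3.3}$$

Second, take $(x,y)\in\Omega$ and put $D_n=\Delta(x,x_n)+\Delta(y,y_n)$. We have $B(y_{n+1}-y)=A(x_{n+1}-x)-r_{n+1}$. By (3.1),
$$\Delta(y_{n+1},y_n)+\gamma_n\langle J\bar r_n,r_{n+1}\rangle\ge\tfrac12\gamma_n\bar\rho_n^2.$$
Adding the inequalities (3.2) therefore yields
$$D_{n+1}\le D_n-\Delta(x_{n+1},x_n)-\tfrac12\gamma_n\bar\rho_n^2+\gamma_n\langle J\bar r_n-Jr_n,A(x_{n+1}-x)\rangle.\tag{3.4}$$
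Since $\rho_n\le\bar\rho_n+\|A\|\|x_{n+1}-x_n\|$ and $\Gamma$ is bounded, the two subtracted terms add up to at least $2a\gamma_n\rho_n^2$ for some fixed $a>0$. Put
$$\delta_n=\gamma_n^2\big(1-\rho_{n+1}^2/\rho_n^2\big).$$
By Young's inequality and (3.3), the last term of (3.4) is at most
$$\gamma_nL\|A\|^2\|x_{n+1}-x_n\|\sqrt{2D_{n+1}/\tau}\le a\gamma_n\rho_n^2+K\delta_nD_{n+1}$$
for some constant $K$. Hence
$$(1-K\delta_n)D_{n+1}\le D_n-a\gamma_n\rho_n^2.\tag{3.5}$$

Finally, consider the indices with $2^{-k-1}<\rho_n\le2^{-k}$. Over them the differences $\rho_n^2-\rho_{n+1}^2$ sum to at most $4^{-k}$, so the $\delta_n$ sum to at most $4\Gamma(2^{-k})^2$. By (1.4), $\sum\delta_n<\infty$.

Now (3.5) shows that $D_n$ converges and $\sum\gamma_n\rho_n^2<\infty$. The terms of this series are nonincreasing, so $n\gamma_n\rho_n^2\to0$, and in particular $\rho_n\to0$. Thus the iterates are bounded and their weak cluster points lie in $\Omega$. Lemma 2.1 gives the last assertion. □

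The next theorem is the main construction.

**Theorem 3.2.** *Let a three-dimensional subspace $F\subseteq E_3$ contain a non-Euclidean cone $U$. Let $\Gamma$ be a step rule such that either*

(i) *$\Gamma$ is constant, or*

(ii) *the norm of $F$ is $C^2$ on $U$, and $\Gamma$ violates (1.4).*

*Then for every $\varepsilon_0>0$ there are a separable Hilbert space $E_1$, a closed convex cone $C\subseteq E_1$, operators with $\|A\|,\|B\|\le\varepsilon_0$, and a starting point such that, with $E_2=Q=\mathbb R$, Algorithm 1 gives $|y_n|\to\infty$. The problem is consistent, since $(0,0)\in\Omega$.*

*Proof.* The cone will push $Ax_n$ forward along $z$ while the residual points in direction $v_1$, and back while it points in direction $v_0$. Because $M_0\ne M_1$, a cycle of amplitude $\eta$ leaves a displacement of order $\gamma_n\eta$. The construction only requires the amplitudes to be square summable.

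*First, we define the problem.* Let $\varepsilon>0$ be a sufficiently small absolute constant, and take the data of Lemma 2.3. Put $H=\mathbb R\oplus L^2(\mathbb R)\oplus\mathbb R\oplus\mathbb R^2$ and $E_1=\mathbb R\oplus H$. Define
$$A_0(a,p,t,h)=tz+h^0v_0+h^1v_1,\qquad A(s,w)=sz+A_0w,\qquad By=yz,$$
where $h=(h^0,h^1)$. Multiplying $A,B$ by $\kappa>0$ has the same effect on the iterates as replacing $\Gamma(\rho)$ by $\kappa^2\Gamma(\kappa\rho)$, and this replacement preserves (i) and (ii). It therefore suffices to prove divergence for these fixed operators whenever $\Gamma\le1/(2L)$.

Take $\eta$ from Lemma 2.2. Fix, independently of all other data, smooth 4-periodic functions $\theta,\chi:\mathbb R\to[0,1]$ with
$$\chi=0\text{ on }[0,1],\quad\theta=1\text{ on }[1,2],\quad\chi=1\text{ on }[2,3],\quad\theta=0\text{ on }[3,4].$$
The functions $\phi_\sigma(\xi)=e^{-|\xi-\sigma|}$ form a $C^1$ curve of unit speed in $L^2(\mathbb R)$, and
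$$\langle\phi_\sigma,\phi_{\sigma+u}\rangle=K(u):=(1+|u|)e^{-|u|}.$$
Define the $C^2$ curve $c(\sigma)=(1,p(\sigma),t(\sigma),h(\sigma))$ in $H$ by
$$p(\sigma)=-\int_\sigma^\infty\eta(a)\phi_a\,da,\qquad t=\varepsilon\eta\chi,\qquad h(\sigma)=e^{-\sigma}(1-\theta(\sigma),\theta(\sigma)).$$
The integral is a convolution, so $\|p(\sigma)\|\le2(\int_\sigma^\infty\eta^2)^{1/2}$. With $v=(1-\theta)v_0+\theta v_1$, we have
$$A_0c(\sigma)=t(\sigma)z+e^{-\sigma}v(\sigma).$$

Let $\sigma_0$ be a large multiple of 4, chosen last. We may assume that on $[\sigma_0,\infty)$ the quantities $|\eta'|$, $|\eta''|$ and $e^{-\sigma}$ are at most $\varepsilon\eta$, and that $c-(1,0,0,0)$, $c'$ and $c''$ have norm at most $\varepsilon$. Let $C_0$ be the closed convex cone generated by $\{c(\sigma):\sigma\ge\sigma_0\}$. Put
$$C=\mathbb R\times C_0,\qquad x_0=(0,c(\sigma_0)),\qquad y_0=0,\qquad b(\sigma)=e^{-2\sigma}/\eta(\sigma).$$
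Until the last part of the proof, the constants in $O(\cdot)$ are absolute.

*Second, we compute the projections.* Let $\sigma\ge\sigma_0$, $R\in[\frac12,2]$, $\gamma\in(0,1]$, and let $r\in Re^{-\sigma}N$ satisfy $|\langle Jr,z\rangle|\le b(\sigma)$. In this part write $\eta$ for $\eta(\sigma)$, and put $\lambda_*=\gamma e^{-2\sigma}/\eta^2\le\varepsilon^2$. We claim that
$$P_{C_0}\big(Rc(\sigma)-\gamma A_0^*Jr\big)=R^+c(\sigma+\lambda),\quad\tfrac12\lambda_*\le\lambda\le2\lambda_*,\quad R^+-R=O(\eta^2\lambda_*).\tag{3.6}$$

For $\lambda\in[0,2\lambda_*]$, put $\sigma^+=\sigma+\lambda$ and $c^+=c(\sigma^+)$. Choose $R^+$ so that
$$\nu=R(c^+-c(\sigma))+(R^+-R)c^++\gamma A_0^*Jr\tag{3.7}$$
is orthogonal to $c^+$. For $a\in[\sigma,\sigma^+]$ we have $\langle c'(a),c^+\rangle=O(\eta^2)$, because $K$ is integrable. Also $\gamma\langle Jr,A_0c^+\rangle=O(\gamma e^{-2\sigma})$. Since $\|c^+\|\ge1$, it follows that $R^+-R=O(\eta^2\lambda_*)$. In particular, $R^+>0$.

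To prove (3.6), it suffices to find $\lambda\in[\frac12\lambda_*,2\lambda_*]$ for which
$$\Psi(u)=\frac{\langle\nu,\,c(\sigma^++u)-c^+\rangle}{R\eta^2\lambda_*}$$
is nonnegative for all $u\ge\sigma_0-\sigma^+$. Call a function of $u$ *negligible* if it is $O(\varepsilon\max\{1,e^{-u}\})$ on this interval, and its first two derivatives are $O(\varepsilon)$ where $|u|\le1$. The functions $t(\sigma^++u)/\eta$ and $h(\sigma^++u)/\eta$ are negligible. We examine the three terms of (3.7).

For $a\in[\sigma,\sigma^+]$,
$$\frac{\langle p'(a),p(\sigma^++u)-p(\sigma^+)\rangle}{\eta^2}=\int_0^u\frac{\eta(a)\eta(\sigma^++\xi)}{\eta^2}K(\xi+\sigma^+-a)\,d\xi.$$
The ratio inside the integral is $1+O(\varepsilon(1+|\xi|)e^{\varepsilon|\xi|})$, and its derivative is $O(\varepsilon)$ for $|\xi|\le1$. Moreover $|K'|\le K$, and $K'$ is 1-Lipschitz. So the integral differs negligibly from $\int_0^uK$. The coordinates $t$ and $h$ contribute negligibly, since $t'(a),h'(a)=O(\varepsilon\eta)$. After integration in $a$, the first term of (3.7) contributes $(\lambda/\lambda_*)\int_0^uK$ to $\Psi$, up to a negligible function.

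The contribution of the second term is negligible by the bounds on $R^+-R$ and on $c,c',c''$.

In the third term, the part containing $t$ is negligible because $\gamma|\langle Jr,z\rangle|\le\eta\lambda_*$. By Lemma 2.3(a), the function $\langle Jr,v(\cdot)\rangle/(Re^{-\sigma})$ is $1+O(\varepsilon)$, and its first two derivatives are $O(\varepsilon)$. So the third term contributes $e^{-u}-1$, up to a negligible function.

In particular, $\Psi'(0)=\lambda/\lambda_*-1+O(\varepsilon)$. By continuity, $\Psi'(0)=0$ for some $\lambda=(1+O(\varepsilon))\lambda_*$. For this $\lambda$, the difference between $\Psi$ and
$$W(u)=\int_0^uK(\xi)\,d\xi+e^{-u}-1$$
is negligible, and it vanishes at $0$ together with its derivative. Hence
$$|\Psi(u)-W(u)|=O\big(\varepsilon\min\{1,u^2\}\max\{1,e^{-u}\}\big).$$
On the other hand, $W(u)=1-(1+u)e^{-u}$ for $u\ge0$, and $W(u)\ge e^{|u|}-1-|u|$ for $u\le0$. Thus $W(u)\ge\frac16\min\{1,u^2\}\max\{1,e^{-u}\}$. For small $\varepsilon$ we get $\Psi\ge0$, which proves (3.6).

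*Third, we follow the trajectory.* Put $g_n=\langle Jr_n,z\rangle$ and $\bar g_n=\langle J\bar r_n,z\rangle$. We prove by induction that
$$x_n=(s_n,R_nc(\sigma_n)),\qquad\tfrac12\le R_n\le2,\qquad|g_n|\le b_n:=b(\sigma_n).\tag{3.8}$$
This holds for $n=0$, because $r_0=e^{-\sigma_0}v_0$. For any sequence write $da_n=a_{n+1}-a_n$. Put
$$t_n=R_nt(\sigma_n),\qquad f_n=R_ne^{-\sigma_n}v(\sigma_n),\qquad\ell_n=s_n+t_n-y_n,$$
so that $r_n=f_n+\ell_nz$.

Assume (3.8) up to index $n$. Since $e^\sigma b(\sigma)\to0$ and $\sigma_0$ is large, Lemma 2.3(c) and monotonicity of $J$ force $|\ell_n|\le\delta R_ne^{-\sigma_n}$. Thus $R_ne^{-\sigma_n}N$ contains the ball of radius $\delta R_ne^{-\sigma_n}$ about $r_n$. By (3.6), $x_{n+1}$ has the required form, with
$$\tfrac12\gamma_nb_n\le\eta(\sigma_n)\,d\sigma_n\le2\gamma_nb_n,\qquad dR_n=O(\eta(\sigma_n)^2d\sigma_n).\tag{3.9}$$
Hence $\sum_{j\le n}|dR_j|=O(\int_{\sigma_0}^\infty\eta^2)$, which is at most $\frac12$ for large $\sigma_0$. Also $dt_n=O(\varepsilon\gamma_nb_n)$ and $df_n=O(e^{-\sigma_n}d\sigma_n)$. For small $\varepsilon$ and large $\sigma_0$, therefore,
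$$e_n:=2|dt_n|+\frac{2L}{m}\|df_n\|\le\tfrac12\gamma_nb_n.\tag{3.10}$$

The variables $s$ and $y$ are unconstrained, so $ds_n=-\gamma_ng_n$ and $dy_n=\gamma_n\bar g_n$. Consequently
$$\bar r_n-r_n=df_n+(dt_n-\gamma_ng_n)z,\qquad d\ell_n=dt_n-\gamma_n(g_n+\bar g_n).\tag{3.11}$$
The point $\bar r_n$ is within $O(b_n)$ of $r_n$, so Lemma 2.3(b) gives
$$|\bar g_n-g_n|\le L\big(\gamma_n|g_n|+|dt_n|+\|df_n\|\big).\tag{3.12}$$
Then $r_n+d\ell_nz$ and $r_{n+1}$ are also within $O(b_n)$ of $r_n$. By Lemma 2.3(b) again, there is $\mu_n\in[m,L]$ with $|g_{n+1}-g_n-\mu_nd\ell_n|\le L\|df_n\|$. Inserting (3.11) and (3.12), and using $\gamma_nL\le\frac12$, we obtain
$$|g_{n+1}|\le(1-\gamma_n\mu_n)|g_n|+\mu_ne_n.\tag{3.13}$$
By (3.10), $|g_{n+1}|\le(1-m\gamma_n/2)b_n$. On the other hand, $b_{n+1}\ge(1-2\,d\sigma_n)b_n$, and $d\sigma_n\le m\gamma_n/4$ for large $\sigma_0$. This completes the induction.

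It follows that $R_n\to R_\infty\ge\frac12$ and $\frac14e^{-\sigma_n}\le\|r_n\|\le4e^{-\sigma_n}$. Moreover $\sigma_n\to\infty$, since otherwise (3.9) would bound $d\sigma_n$ away from zero.

*Finally, we show that $S_n=s_n+y_n$ tends to infinity.* We have $dS_n=\gamma_n(\bar g_n-g_n)$. Consider the $i$-th cycle, formed by the indices with $4i\le\sigma_n<4i+4$. Put $\eta_i=\eta(4i)$ and $\Gamma_i=\Gamma(4e^{-4i})$. From now on, constants may depend on all the fixed data, and $o(\cdot)$ refers to $i\to\infty$. In this cycle,
$$\Gamma_{i+2}\le\gamma_n\le\Gamma_i,\qquad\sum\gamma_nb_n=O(\eta_i),\qquad b_n=o(\eta_i).$$
By (3.12), $dS_n=O(\gamma_n^2b_n)$. So the at most four iterations in which $\sigma_n$ crosses an integer contribute $o(\Gamma_i\eta_i)$. We group the others by the unit interval containing $\sigma_n$ and $\sigma_{n+1}$.

On the two intervals where $\chi$ is constant, $\sum e_n=o(\eta_i)$. This follows from $\eta'/\eta\to0$, from (3.9), and from $e^{-4i}=o(\eta_i)$. By (3.13),
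$$m\gamma_n|g_n|\le|g_n|-|g_{n+1}|+Le_n.$$
Summing gives $\sum\gamma_n|g_n|=o(\eta_i)$. By (3.12), these two intervals contribute $o(\Gamma_i\eta_i)$ to the change of $S_n$.

On the interval where $\theta=k\in\{0,1\}$, both $f_n$ and $f_{n+1}$ are positive multiples of $v_k$, so $m|\ell_n|\le|g_n|\le b_n$. We claim that
$$\bar g_n-g_n=M_k(dt_n-\gamma_ng_n)+o(\gamma_nb_n).\tag{3.14}$$
In case (i), homogeneity and differentiability give $\langle J(av_k+\ell z),z\rangle=M_k\ell+o(|\ell|)$ as $\ell/a\to0$. Apply this to $r_n$ and $\bar r_n$. The error is $o(b_n)$, which suffices because $\gamma_n$ is constant. In case (ii), $J'=J'(v_k)+o(1)$ on the segment $[r_n,\bar r_n]$. Then (3.14) follows from (3.11) and $df_n=o(\gamma_nb_n)$.

By (3.11), $2(dt_n-\gamma_ng_n)=dt_n+d\ell_n+dS_n$. So (3.14) becomes
$$dS_n=\beta_k(\gamma_n)(dt_n+d\ell_n)+o(\gamma_n^2b_n),\qquad\beta_k(\gamma)=\frac{\gamma M_k}{2-\gamma M_k}.$$
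Since $|dt_n|+|d\ell_n|=O(\gamma_nb_n)$, replacing $\beta_k(\gamma_n)$ by $\beta_k(\Gamma_i)$ causes a total error $O(\Gamma_i-\Gamma_{i+2})$. The remaining sum telescopes. Over the interval, $\ell_n$ changes by $o(\eta_i)$, and $t_n$ changes by $\pm\varepsilon R_\infty\eta_i+o(\eta_i)$, with the plus sign for $k=1$. Furthermore, $\beta_1(\gamma)-\beta_0(\gamma)\ge\gamma(M_1-M_0)/2$. Thus the change of $S_n$ over the $i$-th cycle is at least
$$\Big(\frac{\varepsilon(M_1-M_0)}{4}-o(1)\Big)\Gamma_i\eta_i-O(\Gamma_i-\Gamma_{i+2}).$$
The last terms are summable, whereas $\sum\Gamma_i\eta_i=\infty$ by Lemma 2.2. Within a cycle $S_n$ varies by $O(\eta_i)$, so $S_n\to\infty$. Since $s_n-y_n=\ell_n-t_n\to0$, we conclude that $y_n\to\infty$. □

We can now answer the first part of Question 1.1. For a constant step, let $T$ denote the map $(x_n,y_n)\mapsto(x_{n+1},y_{n+1})$.

**Theorem 3.3.** *Let $E_3$ be a smooth Banach space of dimension at least three which is 2-uniformly convex or has a $C^2$ norm, and let $\gamma>0$. The rule $\Gamma\equiv\gamma$ is convergent for $E_3$ if and only if the norm of $E_3$ comes from an inner product.*

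*If it does not, the conclusion of Theorem 3.2 holds. For the same problem and starting point $w_0$, there are $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$ such that the Halpern iteration*
$$w_{n+1}=\alpha_nu+(1-\alpha_n)Tw_n,\qquad u=0,$$
*is unbounded.*

*Proof.* The Hilbert case is Moudafi's theorem, which can be read off from (3.4). Let $\gamma\max\{\|A\|^2,\|B\|^2\}<1$. The last term of (3.4) equals
$$\tfrac\gamma2\big(\|A(x_{n+1}-x)\|^2-\|A(x_n-x)\|^2+\|A(x_{n+1}-x_n)\|^2\big).$$
Hence $D_n-\frac\gamma2\|A(x_n-x)\|^2$ decreases by at least $\frac\gamma2\rho_{n+1}^2$ in each iteration. This quantity is a squared distance in an equivalent Hilbert norm, so Lemma 2.1 applies.

Now let $E_3$ be non-Hilbert. By the parallelogram characterization of inner products [9], it has a three-dimensional subspace $F$ whose duality mapping is not linear. We work in $F$ and distinguish three cases.

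*Case 1. The norm is $C^2$.* The points where $J'$ is positive definite form an open cone. It is nonempty, since it contains any point maximizing an auxiliary Euclidean norm on the unit sphere. Let $U$ be a component. If $J$ were linear on $U$, then $J'$ would be constant there. By continuity, $U$ would be closed in $F\setminus\{0\}$ and hence equal to it, which is impossible. So $U$ is non-Euclidean, and Theorem 3.2 applies.

*Case 2. $F$ is 2-uniformly convex and $J$ is Lipschitz.* Then Theorem 3.2(i) applies with $U=F\setminus\{0\}$.

*Case 3. $J$ is not Lipschitz.* For unit vectors $e,e'$, put $\omega=1-\langle Je,e'\rangle$ and $\omega'=1-\langle Je',e\rangle$. Both numbers lie in $[0,\|e-e'\|]$. For $w=ae$ and $w'=a'e'$ with $a,a'\ge0$,
$$\langle Jw-Jw',w-w'\rangle=(a-a')^2+aa'(\omega+\omega'),\qquad aa'\|e-e'\|^2\le4\|w-w'\|^2.$$
By fact (iii) of Section 2, for every $M\ge4$ we can therefore choose $e,e'$ with $\omega+\omega'>M\|e-e'\|^2$. This forces $0<\|e-e'\|\le\frac12$.

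Let $\mu>0$ solve $\mu-1/\mu=\omega-\omega'$, so that $|\mu-1|\le\|e-e'\|$. Put $w=e$, $w'=\mu e'$ and $d=w-w'$. Then $\|d\|\le2\|e-e'\|$, and
$$\langle Jw+Jw',d\rangle=0,\qquad\langle Jw,d\rangle\ge\tfrac M{16}\|d\|^2,\qquad\langle Jw,w'\rangle>0.$$
The vector $z=d/\sqrt{\gamma\langle Jw,d\rangle}$ satisfies $\|z\|^2\le16/(\gamma M)$ and
$$\gamma\langle Jw,z\rangle z=w-w'=-\gamma\langle Jw',z\rangle z.\tag{3.15}$$
Multiplying $w,w'$ by a common positive factor preserves (3.15). So we may assume that $z$ and $w'$ are as small as we wish, and that $\beta=\gamma\langle Jw,w'\rangle\in(0,1)$.

Let $C_0=\{(a,b,h):b,h\ge0,\ a^2\le2bh\}$, a self-dual cone in $\mathbb R^3$. Put
$$E_1=\mathbb R^4,\qquad C=\mathbb R\times C_0,\qquad A(s,a,b,h)=sz+hw',\qquad By=yz.$$
Start from $(a_0,b_0,h_0)=(1,1,1)$ and $y_0=0$, with $s_0z=w-w'$. By (3.15) and induction, $r_n=h_nw$, $\bar r_n=h_{n+1}w'$, and
$$y_{n+1}=y_n-\gamma\langle Jw,z\rangle h_{n+1},\qquad(a_{n+1},b_{n+1},h_{n+1})=P_{C_0}(a_n,b_n,(1-\beta)h_n).$$
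It remains to show that $\sum h_n=\infty$.

The triples are bounded, as their norms do not increase. The vector added by the projection lies in $C_0$, so $b_n\ge1$. This vector is an inner normal, so it equals $\mu_n(-a_{n+1},h_{n+1},b_{n+1})$ for some $\mu_n\ge0$. Therefore
$$(1+\mu_n)a_{n+1}=a_n,\qquad\mu_n\le\mu_nb_{n+1}\le h_{n+1}.$$
If $\sum h_n<\infty$, then $a_n$ has a positive limit, contradicting $a_n^2\le2b_nh_n\to0$. Hence $|y_n|\to\infty$.

In all three cases $T$ is positively homogeneous, so the Halpern iterates are $w_n=\prod_{j<n}(1-\alpha_j)\,T^nw_0$. Choose $0=n_0<n_1<\cdots$ with $n_{k+1}-n_k\to\infty$ and $\|T^{n_k}w_0\|\ge4^k$ for $k\ge1$. For $n_k\le n<n_{k+1}$, put $\alpha_n=1-2^{-1/(n_{k+1}-n_k)}$. Then $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\|w_{n_k}\|\ge2^k$ for $k\ge1$. □

The second part of Question 1.1 has the following answer.

**Theorem 3.4.** *Let $E_3$ be a 2-uniformly smooth Banach space of dimension at least three, with a $C^2$ norm that does not come from an inner product. A step rule $\Gamma$ is convergent for $E_3$ if and only if*
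$$\int_0^1\Gamma(\rho)^2\,\frac{d\rho}{\rho}<\infty.$$

*Proof.* Sufficiency is Theorem 3.1. Case 1 above provides a non-Euclidean cone, so necessity follows from Theorem 3.2(ii). □

**Remark 3.5.** By (1.3) and Lemma 2.1, the simultaneous iteration $w_{n+1}=P_S(w_n-\gamma G^*JGw_n)$ converges weakly on all our counterexamples when $\gamma\|G\|^2<2$. The divergence in Theorem 3.3 is thus caused by the order of the updates alone. We have not treated the duality mappings of higher power type allowed in [15]. Theorem 3.3 also does not exclude convergence of the anchored iteration for particular weights, such as $\alpha_n=1/(n+2)$.

Our results have a consequence that involves Hilbert spaces only.

**Corollary 3.6.** *For every $\varepsilon>0$ there are a Hilbert space $H$, a closed convex cone $C\subseteq H$, and a convex function $f:H\times\mathbb R\to[0,\infty)$ with $\varepsilon$-Lipschitz gradient and $f(0,0)=0$, such that the cyclic block gradient method*
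$$x_{n+1}=P_C(x_n-\nabla_xf(x_n,y_n)),\qquad y_{n+1}=y_n-\nabla_yf(x_{n+1},y_n)$$
*satisfies $|y_n|\to\infty$ for some starting point.*

*Proof.* Apply Theorem 3.3 with $\gamma=1$ and $E_3=(\mathbb R^3,\|\cdot\|_4)$, and take $f(x,y)=\frac12\|Ax-By\|_4^2$ with $\|A\|,\|B\|$ small. □

## 4. Examples

We first write out Case 3 of Theorem 3.3, whose argument does not need a third dimension. Let $E_3=(\mathbb R^2,\|\cdot\|_p)$ with $1<p<2$, and let $\gamma>0$. For small $\delta>0$, define $\zeta>0$ by
$$\gamma\zeta^2=2\big(\delta/\|(1,\delta)\|_p\big)^{2-p}.$$
Then $w=(\delta,\delta^2)$, $w'=(\delta,-\delta^2)$ and $z=(0,\zeta)$ satisfy (3.15), and $0<\gamma\langle Jw,w'\rangle<1$. The operators are
$$A(s,a,b,h)=(\delta h,\ \zeta s-\delta^2h),\qquad By=(0,\zeta y),$$
and their norms tend to zero with $\delta$. With $C$ as in Case 3, $Q=\mathbb R$, $x_0=(2\delta^2/\zeta,1,1,1)$ and $y_0=0$, Algorithm 1 gives
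$$y_n=-\frac{2\delta^2}{\zeta}(h_1+\cdots+h_n)\to-\infty.$$

Next, let $E_3=L^p[0,1]$ with $2<p<\infty$, and consider the rules
$$\Gamma(\rho)=\big(\log(e+1/\rho)\big)^{-a},\qquad a\ge0.$$
By Theorem 3.4, such a rule is convergent exactly when $a>\frac12$. For these $a$, Theorem 3.1 shows that the self-adaptive form achieves
$$\|Ax_n-By_n\|^2=o\big((\log n)^a/n\big)$$
without any knowledge of $\|A\|$ or $\|B\|$.
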